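\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{remark}[assum]{Remark}
\newtheorem{coro}[assum]{Corollary}

\begin{document}
\title{A direct proof of the Meyer--Dimarogonas reachability theorem for systems with bounded Jacobian on a convex domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the over-approximation by intervals of the reachable set of a nonlinear system with control and disturbance inputs.
Meyer and Dimarogonas showed that one trajectory of an auxiliary system, built from bounds on the Jacobian, encloses all trajectories whose initial states and inputs lie in given intervals.
Their proof, like the later ones known to us, calls on a comparison theorem for differential systems.
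We give a short self-contained proof made of one mean value identity and one scalar integral inequality.
It applies to continuously differentiable vector fields with bounded Jacobian on a convex domain, as long as the trajectories and the points where the field is evaluated remain in this domain.
We illustrate the result on a disturbed unicycle.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
Finite abstractions of a continuous control system are often built from its reachable sets.
These sets can rarely be computed exactly, and they are thus replaced by larger sets of a simple shape, such as intervals.
As part of a synthesis method for temporal logic specifications, Meyer and Dimarogonas~\cite[Theorem~5]{meyer2019} obtained such intervals from Jacobian bounds alone.
They associate to the system an auxiliary system of twice its dimension, and show that the two halves of a single auxiliary trajectory bound the reachable set from below and from above.

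Their proof is brief because its main step is quoted from the theory of monotone control systems.
It consists of the following steps.
\begin{enumerate}
\item Determine the signs of the partial derivatives of the auxiliary vector field.
\item Conclude from~\cite{angeli2003} that the auxiliary flow preserves an orthant order.
\item Use uniqueness of solutions to identify the original trajectories with auxiliary trajectories on the diagonal.
\item Compare them with two extreme trajectories, which are exchanged by a symmetry.
\end{enumerate}
The second step is the Kamke--M\"uller theorem~\cite{muller1927,kamke1932} for systems with inputs, which~\cite{angeli2003} derives from a characterization of invariant sets by tangent cones.

The contribution of this paper is a proof that uses no comparison, invariance or uniqueness theorem.
We consider the differences that the theorem claims to be non-positive, and observe that the derivative of each one is a combination of these differences and of their input counterparts, with bounded non-negative coefficients.
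The largest violation of the bounds is then at most a constant times its own integral, and so it is zero.
The auxiliary system and the conclusion are those of~\cite{meyer2019}.
The shape of the domain is left unspecified there, but it cannot be arbitrary (Remark~\ref{rmk domain}).
We take it to be convex and to contain the points where the vector field is evaluated, which covers the whole space and all products of intervals.

Section~\ref{sec related} reviews the existing proofs and the origin of our ingredients.
Section~\ref{sec prelim} defines the two systems.
The theorem is proved in Section~\ref{sec main}, followed by two variants under weaker Jacobian bounds.
Section~\ref{sec unicycle} checks its assumptions on the unicycle of~\cite{meyer2019}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related work}
\label{sec related}
Embedding a system into a monotone one of twice its dimension is a classical device~\cite{gouze1994}.
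The embedding used in~\cite{meyer2019} adapts to systems with inputs a construction of Yang and Ozay~\cite{yang2017,yang2019}.
The bounds on the diagonal of the Jacobian were later removed in~\cite{tira}, and one-sided bounds were allowed in~\cite{abate2020}.

The shortest proof that we know in the literature is that of Abate and Coogan~\cite[Proposition~1]{abate2020}, stated for general decomposition functions on products of intervals.
It dispenses with the symmetry in step~4, but it keeps steps~2 and~3, as does~\cite[Theorem~1]{yang2019}.
The approach by inclusion functions in~\cite[Proposition~5]{jafarpour2023} relies on the monotone comparison lemma.
Another line of work obtains interval bounds from M\"uller's theorem on differential inequalities and its extensions~\cite{muller1927,scott2013,jaulin2026}.
These results cover wider classes of auxiliary systems than ours.
When they are applied to the present problem, a general comparison theorem performs the passage from the vector field to the trajectories.

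The ingredients of our proof are known.
Enclosing the range of a function through the mean value theorem is standard in interval analysis~\cite{moore1966}, and versions expanded at a corner of the interval, as ours is, appear in~\cite[Corollary~10]{meyer2018} and~\cite[Proposition~1]{jafarpour2023}.
Studying the lower and upper errors together as a positive system is the principle of interval observers~\cite{gouze2000,tahir2020}.
Applying Gronwall's argument~\cite{gronwall1919} to a positive part is a usual way of proving comparison principles (see e.g.~\cite[Theorem~10.2]{bothe2026}).

Compared to these works, the simplification comes from keeping the mean value formula as an identity between three \emph{unordered} points, instead of reducing it to an inequality for a point inside an interval.
The identity remains valid if the trajectory is supposed to have left the interval.
We can thus integrate it directly, with no exit time, analysis of the boundary, perturbation of the system or passage to a limit.

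%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\label{sec prelim}
Inequalities between vectors are componentwise, and $[\underline{c},\overline{c}]$ is the set of vectors $c$ with $\underline{c}\leq c\leq\overline{c}$.

\subsection{System description}
The system under study is
\begin{equation}
\label{eq system}
\dot z=f(z,u,d),
\end{equation}
with state $z\in\mathcal{Z}\subseteq\R^n$, control $u\in\mathcal{U}\subseteq\R^p$ and disturbance $d\in\mathcal{D}\subseteq\R^q$.
We stack these variables into one vector of $\mathcal{X}=\mathcal{Z}\times\mathcal{U}\times\mathcal{D}\subseteq\R^N$, where $N=n+p+q$.
The index $i$ always ranges over $\{1,\dots,n\}$, and $j$ over $\{1,\dots,N\}$.
The function $f$ is continuously differentiable on a neighborhood of $\mathcal{X}$, and we are given real numbers $a_{ij},b_{ij}$ such that
\begin{equation}
\label{eq bounds}
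a_{ij}\leq\frac{\partial f_i}{\partial x_j}(x)\leq b_{ij}\qquad\text{for all }x\in\mathcal{X}.
\end{equation}

A trajectory is an absolutely continuous function satisfying its differential equation almost everywhere.
We write $\Phi(\cdot,z,\mathbf{u},\mathbf{d})$ for a trajectory of (\ref{eq system}) in $\mathcal{Z}$ starting from $z$, under inputs $\mathbf{u}$ and $\mathbf{d}$ with values in $\mathcal{U}$ and $\mathcal{D}$.
The inputs may be piecewise continuous, as in~\cite{meyer2019}, or only measurable.

\subsection{Auxiliary system}
Following~\cite{meyer2019}, for $x,y\in\mathcal{X}$ let
\begin{equation}
\label{eq g}
g_i(x,y)=f_i(\xi^i)+\sum_j\alpha_{ij}(x_j-y_j),
\end{equation}
where the point $\xi^i\in\R^N$ and the constants $\alpha_{ij}$ are given by the following table.
$$
\begin{array}{l|c|c}
\text{Case} & \xi^i_j & \alpha_{ij}\\ \hline
a_{ij}\geq0 & x_j & 0\\
a_{ij}\leq0\leq b_{ij},\ |a_{ij}|\leq|b_{ij}| & x_j & -a_{ij}\\
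a_{ij}\leq0\leq b_{ij},\ |a_{ij}|\geq|b_{ij}| & y_j & b_{ij}\\
b_{ij}\leq0 & y_j & 0
\end{array}
$$
When several cases apply to a pair $(i,j)$, any one of them is fixed.
We say that $(i,j)$ is of type $+$ in the first two cases and of type $-$ in the last two.
If $M$ is the largest of all $|a_{ij}|$ and $|b_{ij}|$, the table shows that
\begin{equation}
\label{eq alpha}
0\leq\alpha_{ij}\leq M,\qquad
\alpha_{ij}\geq\begin{cases}-a_{ij}&\text{for type }+,\\ b_{ij}&\text{for type }-.\end{cases}
\end{equation}

Given $(\underline{z},\underline{u},\underline{d})$ and $(\overline{z},\overline{u},\overline{d})$ in $\mathcal{X}$, the auxiliary system is
\begin{equation}
\label{eq auxiliary}
\begin{aligned}
\dot z&=g\big((z,\underline{u},\underline{d}),(z^*,\overline{u},\overline{d})\big),& z(0)&=\underline{z},\\
\dot z^*&=g\big((z^*,\overline{u},\overline{d}),(z,\underline{u},\underline{d})\big),& z^*(0)&=\overline{z}.
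\end{aligned}
\end{equation}
We write $(\Phi_h^1,\Phi_h^2)$ for a trajectory of (\ref{eq auxiliary}) in $\mathcal{Z}^2$.
This is the notation of~\cite{meyer2019}, with the six bounds omitted from the arguments.

\begin{assum}
\label{assum domain}
The set $\mathcal{X}$ is convex, and it contains the points $\xi^i$ for all $x,y\in\mathcal{X}$.
\end{assum}

\begin{remark}
\label{rmk domain}
Assumption~\ref{assum domain} holds for every product of real intervals, whether bounded or not, closed or not, or reduced to points.
Its second part says that (\ref{eq g}) evaluates $f$ where (\ref{eq bounds}) is known.
Its first part cannot simply be omitted.
Indeed, for $\dot z=1/z$ on $\mathcal{Z}=\{z\in\R\,:\,|z|\geq1\}$, the bounds $[-1,0]$ give $g(x,y)=1/y$.
With $\underline{z}=-2$ and $\overline{z}=2$ we obtain $\Phi_h^2(t)=-\Phi_h^1(t)=\sqrt{4-2t}$ for $0<t\leq1$, while the trajectory starting from $2$ is $\sqrt{4+2t}>\Phi_h^2(t)$.
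\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Direct reachability analysis}
\label{sec main}
Section~\ref{sub theorem} contains the whole proof of the theorem.
Sections~\ref{sub comments} and~\ref{sub variants} discuss and extend it.

\subsection{Over-approximation of the reachable set}
\label{sub theorem}

\begin{theorem}[{\cite[Theorem~5]{meyer2019}}]
\label{th main}
Suppose that (\ref{eq bounds}) and Assumption~\ref{assum domain} hold.
Let $t\geq0$, $z\in[\underline{z},\overline{z}]$, and let the inputs $\mathbf{u}$ and $\mathbf{d}$ take their values in $[\underline{u},\overline{u}]$ and $[\underline{d},\overline{d}]$.
Then any trajectories of (\ref{eq system}) in $\mathcal{Z}$ and of (\ref{eq auxiliary}) in $\mathcal{Z}^2$ defined on $[0,t]$ satisfy
$$\Phi_h^1(t)\leq\Phi(t,z,\mathbf{u},\mathbf{d})\leq\Phi_h^2(t).$$
\end{theorem}

\begin{proof}
Take any $x,y,w\in\mathcal{X}$ and any $i$.
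The mean value theorem gives $f_i(\xi^i)-f_i(w)=\sum_jJ_j(\xi^i_j-w_j)$ with $J_j\in[a_{ij},b_{ij}]$.
Substituting this in (\ref{eq g}), we get
\begin{equation}
\label{eq identity}
g_i(x,y)-f_i(w)=\sum_j\big(\lambda_j(x_j-w_j)+\mu_j(w_j-y_j)\big),
\end{equation}
where $(\lambda_j,\mu_j)$ is $(\alpha_{ij}+J_j,\alpha_{ij})$ for type $+$ and $(\alpha_{ij},\alpha_{ij}-J_j)$ for type $-$.
By (\ref{eq alpha}), these $2N$ coefficients are non-negative and their sum is at most $L=3NM$.

Now let the three points move: for $s\in[0,t]$, set
\begin{gather*}
x(s)=(\Phi_h^1(s),\underline{u},\underline{d}),\qquad y(s)=(\Phi_h^2(s),\overline{u},\overline{d}),\\
w(s)=(\Phi(s,z,\mathbf{u},\mathbf{d}),\mathbf{u}(s),\mathbf{d}(s)).
\end{gather*}
We must show that the continuous function
$$\varepsilon=\max_{i\leq n}\,\max\{0,\ x_i-w_i,\ w_i-y_i\}$$
vanishes.
All the differences $x_j-w_j$ and $w_j-y_j$ are at most $\varepsilon$, since those of the inputs ($j>n$) are non-positive.
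By (\ref{eq identity}), and by (\ref{eq identity}) with $x$ and $y$ exchanged, both $g_i(x,y)-f_i(w)$ and $f_i(w)-g_i(y,x)$ are combinations of these differences with non-negative coefficients of sum at most $L$.
Hence, almost everywhere,
\begin{equation}
\label{eq derivative}
\dot x_i-\dot w_i\leq L\varepsilon,\qquad \dot w_i-\dot y_i\leq L\varepsilon.
\end{equation}
The differences are non-positive at time $0$, so integrating (\ref{eq derivative}) and taking the maximum gives $\varepsilon\leq LE$, where $E(s)=\int_0^s\varepsilon$.
Then $e^{-Ls}E(s)$ starts from $0$ and has derivative $e^{-Ls}(\varepsilon-LE)\leq0$.
Thus $E\leq0$, and $0\leq\varepsilon\leq LE\leq0$.
\end{proof}

\subsection{General comments}
\label{sub comments}
Degenerate intervals and trajectories on the boundary of $\mathcal{Z}$ need no separate treatment in this proof.
The ordering $\Phi_h^1\leq\Phi_h^2$ is part of the conclusion and does not have to be established first.

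The cost of the argument can be measured on the case where the three intervals are points.
Since $g(x,x)=f(x)$, any trajectory $\zeta$ of (\ref{eq system}) for these data gives a trajectory $(\zeta,\zeta)$ of (\ref{eq auxiliary}).
Then $\varepsilon$ is the distance in maximum norm between two solutions of the same initial value problem, and the second paragraph of the proof becomes the textbook proof that they coincide.
Once (\ref{eq identity}) is written, the whole theorem thus takes the same work as the uniqueness statement in step~3 of Section~\ref{sec intro}, which the proofs in~\cite{meyer2019,abate2020} use in addition to the Kamke--M\"uller theorem.

\subsection{Weaker Jacobian bounds}
\label{sub variants}
For continuously differentiable $f$, the same proof covers the later constructions of~\cite{tira} and~\cite[Special Case~1]{abate2020}, where the diagonal of the Jacobian is free and the other entries need only be bounded on one side.

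\begin{coro}
\label{coro diagonal}
Let $\mathcal{X}$ be a product of real intervals.
In place of (\ref{eq bounds}) and the table, let each pair $(i,i)$ be of type $+$ with $\alpha_{ii}=0$, and give each pair $(i,j)$ with $j\neq i$ a type $\pm$ and a constant $\alpha_{ij}\geq0$ such that $\alpha_{ij}\pm\partial f_i/\partial x_j\geq0$ on $\mathcal{X}$, with the matching sign.
Define $g$ by (\ref{eq g}), with $\xi^i_j=x_j$ for type $+$ and $\xi^i_j=y_j$ for type $-$.
Then the conclusion of Theorem~\ref{th main} holds.
\end{coro}
\begin{proof}
On $[0,t]$, the points $x,y,w$ remain in a compact interval of $\R^N$ contained in $\mathcal{X}$.
Let $M$ bound all $\alpha_{ij}$, and all $|\partial f_i/\partial x_j|$ on this interval.
The only coefficient of (\ref{eq identity}) that may be negative is $\lambda_i=J_i\geq-M$.
Each difference $\delta=x_i-w_i$ or $\delta=w_i-y_i$ thus satisfies $\dot\delta+M\delta\leq(L+M)\varepsilon$.
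This is (\ref{eq derivative}) for $e^{Ms}\delta$ and $e^{Ms}\varepsilon$ with the constant $L+M$, and we conclude as before.
\end{proof}

It is also enough to have the Jacobian bounds on the computed intervals, a condition that can be checked after solving (\ref{eq auxiliary}) and that requires no convexity of $\mathcal{X}$.

\begin{coro}
\label{coro local}
Let $B(s)$ be the smallest interval of $\R^N$ containing $(\Phi_h^1(s),\underline{u},\underline{d})$ and $(\Phi_h^2(s),\overline{u},\overline{d})$.
In place of (\ref{eq bounds}) and Assumption~\ref{assum domain}, suppose that for all $s\in[0,t]$ we have $B(s)\subseteq\mathcal{X}$ and $a_{ij}\leq\partial f_i/\partial x_j\leq b_{ij}$ on $B(s)$.
Then the conclusion of Theorem~\ref{th main} holds.
\end{coro}
\begin{proof}
Let $\hat w(s)$ be the coordinatewise projection of $w(s)$ on $B(s)$.
It raises a coordinate by at most $x_j-w_j$ or lowers it by at most $w_j-y_j$, if it moves it at all.
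Hence $\|w-\hat w\|_\infty\leq\varepsilon$, and the differences $x_j-\hat w_j$ and $\hat w_j-y_j$ are at most $2\varepsilon$.
The points $w$ and $\hat w$ remain in a compact subset of $\mathcal{X}$, on which $f$ has a Lipschitz constant $K$ for the maximum norm.
Applying (\ref{eq identity}) inside $B(s)$ with $\hat w$ in place of $w$ then gives (\ref{eq derivative}) with the constant $2L+K$, and we conclude as before.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to a disturbed unicycle}
\label{sec unicycle}
The case study of~\cite{meyer2019} uses Jacobian bounds that are valid only over one sampling period $[0,\tau]$.
We check that this use falls directly under Theorem~\ref{th main}.
The model is
$$\dot z_1=v\cos\theta+d_1,\quad \dot z_2=v\sin\theta+d_2,\quad \dot\theta=\omega+d_3,$$
with a constant control $u=(v,\omega)$, a disturbance in $[\underline{d},\overline{d}]$ and an initial orientation in $[\underline{\theta},\overline{\theta}]\subseteq\R$.
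At time $s$, the orientation lies between
$$\theta^-(s)=\underline{\theta}+s(\omega+\underline{d}_3)\quad\text{and}\quad\theta^+(s)=\overline{\theta}+s(\omega+\overline{d}_3).$$
Let $\Theta$ be the smallest interval containing these values for all $s\in[0,\tau]$, and take $\mathcal{X}=(\R^2\times\Theta)\times\{u\}\times[\underline{d},\overline{d}]$.
This set satisfies Assumption~\ref{assum domain}, and the Jacobian is bounded on it.
We take the extreme values of its entries as the bounds (\ref{eq bounds}).

The orientation components of (\ref{eq auxiliary}) are then exactly $\theta^-$ and $\theta^+$.
The right-hand sides of its position components depend on the state only through these two functions, so the positions are obtained by integration.
Both systems thus remain in their domains on $[0,\tau]$, and Theorem~\ref{th main} applies with the bounds of $-v\sin\theta$ and $v\cos\theta$ over $\Theta$.
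It does not matter that $\mathcal{X}$ has an empty interior, or that $\R^2\times\Theta$ is in general not invariant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We have proved the over-approximation theorem of~\cite{meyer2019}, for systems with bounded Jacobian on a domain satisfying Assumption~\ref{assum domain}, from the mean value theorem and a scalar integral inequality.
The proof shows directly the role of the constants $\alpha_{ij}$, which is to make the coefficients of (\ref{eq identity}) non-negative.
With a few more lines, it also handles one-sided bounds with a free diagonal on products of intervals, and bounds that hold only on the computed intervals.

\begin{thebibliography}{99}
\bibitem{meyer2019}
P.-J. Meyer and D.~V. Dimarogonas.
Hierarchical decomposition of LTL synthesis problem for nonlinear control systems.
\emph{IEEE Trans. Automat. Control}, 64(11):4676--4683, 2019. arXiv:1712.06014.

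\bibitem{angeli2003}
D.~Angeli and E.~D. Sontag.
Monotone control systems.
\emph{IEEE Trans. Automat. Control}, 48(10):1684--1698, 2003.

\bibitem{muller1927}
M.~M\"uller.
\"Uber das Fundamentaltheorem in der Theorie der gew\"ohnlichen Differentialgleichungen.
\emph{Math. Z.}, 26:619--645, 1927.

\bibitem{kamke1932}
E.~Kamke.
Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen II.
\emph{Acta Math.}, 58:57--85, 1932.

\bibitem{gouze1994}
J.-L. Gouz\'e and K.~P. Hadeler.
Monotone flows and order intervals.
\emph{Nonlinear World}, 1:23--34, 1994.

\bibitem{yang2017}
L.~Yang and N.~Ozay.
A note on some sufficient conditions for mixed monotone systems.
Technical report, University of Michigan, 2017.

\bibitem{yang2019}
L.~Yang, O.~Mickelin, and N.~Ozay.
On sufficient conditions for mixed monotonicity.
\emph{IEEE Trans. Automat. Control}, 64(12):5080--5085, 2019. arXiv:1803.04528.

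\bibitem{tira}
P.-J. Meyer, A.~Devonport, and M.~Arcak.
TIRA: Toolbox for interval reachability analysis.
In \emph{Hybrid Systems: Computation and Control}, pages 224--229, 2019. arXiv:1902.05204.

\bibitem{abate2020}
M.~Abate and S.~Coogan.
Computing robustly forward invariant sets for mixed-monotone systems.
arXiv:2003.05912, 2020.

\bibitem{jafarpour2023}
S.~Jafarpour, A.~Harapanahalli, and S.~Coogan.
Efficient interaction-aware interval analysis of neural network feedback loops.
arXiv:2307.14938, 2023.

\bibitem{scott2013}
J.~K. Scott and P.~I. Barton.
Bounds on the reachable sets of nonlinear control systems.
\emph{Automatica}, 49(1):93--100, 2013.

\bibitem{jaulin2026}
L.~Jaulin.
A Muller approach for reachability.
\emph{Acta Cybernetica}, 27:405--428, 2026.

\bibitem{moore1966}
R.~E. Moore.
\emph{Interval Analysis}.
Prentice-Hall, 1966.

\bibitem{meyer2018}
P.-J. Meyer, S.~Coogan, and M.~Arcak.
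Sampled-data reachability analysis using sensitivity and mixed-monotonicity.
\emph{IEEE Control Systems Letters}, 2(4):761--766, 2018. arXiv:1803.02214.

\bibitem{gouze2000}
J.-L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok.
Interval observers for uncertain biological systems.
\emph{Ecological Modelling}, 133:45--56, 2000.

\bibitem{tahir2020}
A.~M. Tahir and B.~A\c{c}{\i}kme\c{s}e.
Synthesis of interval observers for nonlinear discrete-time systems.
arXiv:2011.04093, 2020.

\bibitem{gronwall1919}
T.~H. Gronwall.
Note on the derivatives with respect to a parameter of the solutions of a system of differential equations.
\emph{Ann. of Math.}, 20(4):292--296, 1919.

\bibitem{bothe2026}
D.~Bothe.
Existence and qualitative theory for nonlinear accretive evolutions with Carath\'eodory forcing.
arXiv:2608.18338, 2026.
\end{thebibliography}

\end{document}
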